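# A Complete Average-Case Classification of Learning Constraint Formulas from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the average number of positive examples needed to learn conjunctions of constraints exactly. An arbitrary finite alphabet, a distribution giving every letter positive probability, and a set of allowed relations are fixed. An example consists of $n$ independent letters, conditioned on satisfying the target formula.

If formulas may contain equalities and existentially quantified variables, the optimal number of examples is $\Theta(\log n)$, $\Theta(n)$, or $2^{\Theta(n)}$. The *Wholist algorithm* attains this growth rate in each case. In the first two cases the *expected total learning time* can be made polynomial, with hypotheses that can be evaluated in polynomial time. For quantifier-free formulas over finitely many relations, the alternatives are $O(\log n)$ and $2^{\Theta(n)}$.

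For quantifier-free formulas over a finite language containing all unary relations, we describe the logarithmic case explicitly. Under a binomial distribution it contains only the monomials and, for parameter $1/2$, systems of parity equations. For general finite languages it is *undecidable* whether polynomially many examples suffice, even under the uniform distribution.

## 1. Introduction

Reischuk and Zeugmann [17] proved that the Wholist algorithm identifies a monomial from an expected $O(\log n)$ binomially distributed positive examples. In the worst case it changes its hypothesis about $n$ times. They turned this analysis into a *stochastic finite learner*, which stops with a hypothesis that is probably exactly correct. They also proposed applying the method to richer classes, among them $k$-CNF.

The algorithm itself generalizes easily. For any class closed under intersection, one can output the least concept containing the examples (cf. [11, 19]). The question is for which classes it converges quickly on the average, and whether another learner could do substantially better.

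For classes defined by constraints, the worst case has been studied in depth. Dalmau [6] classified the learnability of quantified Boolean formulas. Berman et al. [2] determined when all concepts have generating sets of polynomial size, and Idziak et al. [12] showed that these classes are learnable from equivalence queries. Average-case results are known for particular targets, such as finite groups [14] and CNF formulas with small clause intersections in the local lemma regime [9]. Approximate learning from random solutions was studied in [7]. We know of no earlier average-case classification.

Our main result, Theorem 4, gives one for all finite alphabets and all sets of relations, with hidden variables and equality allowed. Only logarithmic, linear and exponential sample sizes occur. Moreover, if any learner succeeds with subexponentially many examples, then some learner succeeds with $O(n)$ examples in time $O(n^3)$. The boundary differs from the worst-case one. For instance, 2-CNF falls on the exponential side. The worst-case criterion is the existence of a certain operation, whereas ours turns out to be undecidable.

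The proofs use several known ideas. Gluing copies of a relation to raise extension counts to a power appears in [16], and selecting the tuples with the most extensions is the max-implementation of [4]. Our cubic-time learner stores relations in the form introduced by Bulatov and Dalmau [3]. The main new step is Lemma 5, which shows that random examples complete this representation quickly.

Sections 2 to 4 introduce the models and the criterion. Sections 5 and 6 prove the lower and upper bounds, and Section 7 treats stochastic finite learning. Section 8 makes the criterion explicit for classes extending the monomials. Section 9 proves that it is undecidable in general.

## 2. Preliminaries

Let $A$ be a finite **alphabet** with $|A|\ge2$. Let $\pi$ be a probability distribution on $A$ with $\alpha:=\min_a\pi(a)>0$. We write $\pi$ also for the product distribution on any power of $A$. For $A=\{0,1\}$ and $\pi(1)=p$, this is the binomial distribution of [17]. The projection of a set $c$ to the coordinates in $I$ is denoted by $\mathrm{pr}_I\,c$.

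A **language** $\Gamma$ is a set of nonempty relations on $A$ of positive finite arity. An **atom** is a relation of $\Gamma$ applied to a tuple of variables, with repetitions allowed. We study two **families** of concept classes over $A^n$.

- $\mathcal K_n(\Gamma)$ consists of the nonempty solution sets of conjunctions of atoms in $x_1,\dots,x_n$. Here $\Gamma$ is always finite, and $k\ge1$ bounds its arities.
- $\mathcal E_n(\Gamma)$ is defined likewise, but equalities and any number of existentially quantified **hidden** variables are allowed. Here $\Gamma$ may be infinite.

The empty conjunction is allowed in both. Monomials and $k$-CNF are of the first kind. Every family that contains equality and is closed under substitution of variables, satisfiable conjunction and projection is of the second kind.

Let $\mathcal C$ be either family. For nonempty $X\subseteq A^n$, let $\langle X\rangle$ be the least concept in $\mathcal C_n$ containing $X$. We say that $X$ **generates** it. Asymptotic constants may depend on $A$, $\Gamma$ and $\pi$.

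A **polymorphism** is an operation $g:A^r\to A$ under which, applied coordinatewise, every relation of $\Gamma$ is closed. A ternary operation is **Mal'tsev** if $g(a,b,b)=g(b,b,a)=a$ for all $a,b$. It is a **majority** operation if $g(a,a,b)=g(a,b,a)=g(b,a,a)=a$ for all $a,b$. We use three classical facts.

**(F1)** [10] The class $\mathcal E_n(\Gamma)$ consists of the nonempty subsets of $A^n$ closed under all polymorphisms. In this family, $\langle\{x^1,\dots,x^r\}\rangle$ is the set of all $g(x^1,\dots,x^r)$ with $g$ an $r$-ary polymorphism.

**(F2)** [1] If there is a majority polymorphism, then every $c\in\mathcal E_n(\Gamma)$ consists of all $x$ such that $x_I\in\mathrm{pr}_I\,c$ whenever $|I|\le2$.

**(F3)** [5, Chapters I and II] The congruences of an algebra with a Mal'tsev term permute and form a modular lattice. If this lattice is distributive for the three-generated free algebra of its variety, then there is a majority term. A modular lattice that is not distributive contains three distinct elements with a common pairwise meet and a common pairwise join.

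## 3. Learning Models and Complexity Measures

A **random text** for a concept $c$ is a sequence of independent examples, each distributed according to $\pi$ conditioned on $c$. We write $\Pr_c$ for this distribution.

A **limit learner** outputs a hypothesis after each example. Its stage of convergence, CONV, is the number of examples read until its hypothesis is correct and final. Its **total learning time** is the computation time spent up to this stage.

For lower bounds we allow randomized learners that know $\Gamma$ and $\pi$ and have unlimited computing power. Let $S(n)$ be the least number of examples from which such a learner identifies every $c\in\mathcal C_n$ with probability at least $2/3$. By Markov's inequality, every limit learner has $E[\mathrm{CONV}]\ge S(n)/3$ on some target.

In **on-line prediction**, an infinite sequence of instances is drawn independently from $\pi$ on $A^n$. The learner predicts whether each instance belongs to $c$ and is then told the answer. Let $\mathrm{Err}(n)$ be the infimum, over all learners, of the expected total number of errors on the worst target.

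## 4. The Wholist Algorithm and Tame Families

***Algorithm $\mathcal W$:*** After reading the positive examples $x^1,\dots,x^t$, output $\langle\{x^1,\dots,x^t\}\rangle$.

The initial hypothesis is empty, and all hypotheses are contained in the target. Used as a predictor, $\mathcal W$ therefore errs only on positive examples read up to convergence. Hence a bound on its expected stage of convergence also bounds $\mathrm{Err}(n)$.

Let $c\subseteq A^n$ be a concept and $I$ a nonempty set of coordinates. The **weight** of $a\in A^I$ is

$$N(a):=\pi(\{w\mid (a,w)\in c\}),$$

where $w$ ranges over assignments to the remaining coordinates. If there are none, the weight is 1 for $a\in c$ and 0 otherwise. Call $a$ **heaviest** if its weight is maximal. Such a tuple satisfies

$$\Pr_c[x_I=a]=\frac{\pi(a)N(a)}{\sum_b\pi(b)N(b)}\ \ge\ \pi(a)\ \ge\ \alpha^{|I|}. \tag{1}$$

DEFINITION 1. *The family $\mathcal C$ is **tame** for $\pi$ if, for every concept $c$ and every nonempty set $I$ of its coordinates, the concept generated by the heaviest tuples contains $\mathrm{pr}_I\,c$.*

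For example, the subgroups of the powers of a finite group form a tame family for uniform $\pi$, because all nonzero weights are equal. The family of 2-CNF formulas is not tame. In $x_1\vee x_2$ the only heaviest value of $x_1$ is 1, and $\{1\}$ is a concept.

LEMMA 1. *Suppose that a learner has converged once each of $M\ge1$ events has occurred, and that each event has probability at least $\gamma$ on every example. Then $\Pr[\mathrm{CONV}>t]\le Me^{-\gamma t}$ and $E[\mathrm{CONV}]\le1+(1+\ln M)/\gamma$.*

*Proof.* The first assertion is a union bound. The second follows by summing $\min\{1,Me^{-\gamma t}\}$ over $t\ge0$. ∎

## 5. Complexity Analysis: Lower Bounds

### 5.1. Families That Are Not Tame

THEOREM 1. *Let $\mathcal C$ be $\mathcal K(\Gamma)$ or $\mathcal E(\Gamma)$, and suppose that it is not tame for $\pi$. Then:*

(a) *$S(n)=2^{\Theta(n)}$, and $\mathcal W$ converges after an expected $2^{O(n)}$ examples.*

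(b) *$\mathrm{Err}(n)=\Omega(n/\log n)$.*

(c) *$\Omega(n/\log n)$ positive examples are needed even to find, with probability $2/3$, a set $h$ such that $\pi(h\triangle c)\le\pi(c)/100$.*

*Proof.* Choose $c$ and $I$ violating Definition 1, and let $D$ be the concept generated by the heaviest tuples. Let $c_t$ be the conjunction of $t$ copies of $c$ that share the coordinates in $I$ and no others. Let $c_t'$ be obtained by adding the condition $x_I\in D$. Both are concepts on $\Theta(t)$ coordinates, and

$$\eta_t:=\Pr_{c_t}[x\notin c_t']=\frac{\sum_{a\notin D}\pi(a)N(a)^t}{\sum_a\pi(a)N(a)^t}=\Theta(\theta^t). \tag{2}$$

Here $\theta=\max_{a\notin D}N(a)/\max_aN(a)$ lies strictly between 0 and 1.

(a) Samples of size $s$ from $c_t$ and $c_t'$ have total variation distance at most $s\eta_t$. Identifying both concepts requires $s\eta_t\ge1/3$. Padding with free coordinates gives the lower bound for all large $n$. For the upper bound, apply Lemma 1 to the at most $|A|^n$ points of the target, each of which has probability at least $\alpha^n$.

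(b) Choose $t$ maximal such that $r:=\lfloor1/\eta_t\rfloor$ disjoint copies of $c_t$ fit into $n$ coordinates. Write $\eta=\eta_t$. By (2), $r=\Theta(n/\log n)$. For $\sigma\in\{0,1\}^r$, let $c^\sigma$ require block $j$ to lie in $c_t$ if $\sigma_j=0$, and in $c_t'$ if $\sigma_j=1$. Choose $\sigma$ uniformly.

Let $B_j$ consist of the points of $c^0$ for which block $j$, and no other block, lies outside $c_t'$. These sets are disjoint, and the points of $B_j$ have label $1-\sigma_j$.

Consider the first instance in $c^0$ whose block $j$ lies outside $c_t'$. No earlier label depends on $\sigma_j$. With probability $(1-\eta)^{r-1}\ge1/e$ this instance belongs to $B_j$, and then the learner errs with probability $1/2$. Thus $\mathrm{Err}(n)\ge r/(2e)$.

(c) Given $h$, guess $\sigma_j=0$ iff $h$ contains at least half of the measure of $B_j$. Since $\Pr_{c^0}[B_j]\ge\eta/e$, a successful $h$ gives at most $2e/(100\eta)\le4er/100$ wrong guesses. The expected fraction of wrong guesses is therefore at most $1/3+4e/100<0.45$.

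Changing one bit of $\sigma$ moves the example distribution by $\eta$ in total variation. With $s$ examples, each guess is thus wrong with probability at least $(1-s\eta)/2$. Hence $s>1/(10\eta)\ge r/10$. ∎

### 5.2. Counting Concepts

LEMMA 2. *Both $S(n)$ and $\mathrm{Err}(n)$ are at least $\Omega(\log|\mathcal C_n|/n)-O(1)$.*

*Proof.* There are $|A|^{ns}$ samples of size $s$. So the success probabilities of a learner, summed over all targets, are at most $|A|^{ns}$. This bounds $S(n)$.

For prediction, put $T=\lceil\alpha^{-n}(1+n\ln|A|)\rceil$. With probability at least $1/2$, the first $T$ instances include all of $A^n$. Fix such a sequence and the learner's random choices. The set of times at which errors occur determines all labels, and hence the target. At most $(T+1)^s$ targets therefore cause at most $s$ errors among these instances. Since $\log T=O(n)$, averaging over targets proves the claim. ∎

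Counting bounds of the next kind go back to [2]. We include a proof.

LEMMA 3. *Always $\log|\mathcal E_n(\Gamma)|=\Omega(n\log n)$. If $\Gamma$ has a Mal'tsev polymorphism but no majority polymorphism, then $\log|\mathcal E_n(\Gamma)|=\Omega(n^2)$.*

*Proof.* Equalities along matchings give $\lfloor n/2\rfloor!$ concepts.

For the second assertion, let $F\subseteq A^{A^3}$ be the set of ternary polymorphisms. With the polymorphisms acting coordinatewise, this is the three-generated free algebra. Take the three congruences supplied by (F3) and factor out their meet. We obtain a quotient $B$ of $F$ with nontrivial congruences $\theta_1,\theta_2,\theta_3$. Any two of them intersect in the identity relation and have the same relational product $\delta$.

For $x\mathrel\delta y$ and $i\ne j$, there is thus a unique element $[x,y]_{ij}$ that is $\theta_i$-related to $x$ and $\theta_j$-related to $y$. For $x,z$ in the $\theta_2$-class of an element $o$, define

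$$x+z:=\big[\,[x,[o,z]_{13}]_{12},\ o\,\big]_{32}.$$

This element lies in the same class, and uniqueness gives $x+o=x$ and $o+z=z$. The set of all tuples $(o,x,z,x+z)$ is defined from congruences by conjunction and projection. It is therefore a subalgebra of $B^4$.

For an $r\times r$ matrix $C$ of zeros and ones, consider the tuples $(o,x_1,\dots,x_r,y_1,\dots,y_r)$ satisfying $x_j\mathrel{\theta_2}o$ and $y_i=\sum_{j:C_{ij}=1}x_j$. Sums are evaluated from the left, starting with $o$. These tuples form a subalgebra of $B^{2r+1}$.

Choose $o$ in a nontrivial $\theta_2$-class, let $x_j\ne o$, and set all other $x$'s to $o$. Then the $y$'s reveal column $j$ of $C$. So we have $2^{r^2}$ distinct subalgebras. By (F1), their preimages in $F^{2r+1}$ are distinct concepts on $(2r+1)|A|^3$ coordinates. ∎

## 6. Average-Case Analysis for Learning in the Limit

### 6.1. Formulas without Hidden Variables

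THEOREM 2. *Let $\Gamma$ be finite. If $\mathcal K(\Gamma)$ is tame for $\pi$, then $\mathcal W$ has $E[\mathrm{CONV}]=O(\log n)$ and expected total learning time $O(n^k\log n)$. Otherwise $S(n)=2^{\Theta(n)}$.*

*Proof.* Implement $\mathcal W$ by listing the at most $|\Gamma|n^k$ atoms and deleting those violated by an example. Consider an atom not implied by the target, and let $I$ be its set of variables. If the family is tame, some heaviest tuple on $I$ violates the atom. By (1), each example deletes it with probability at least $\alpha^k$. Now apply Lemma 1. The other case is Theorem 1. ∎

### 6.2. Formulas with Hidden Variables

With hidden variables, a wrong hypothesis may agree with the target on all small sets of coordinates. So (1) no longer suffices. We first derive two structural consequences of tameness.

LEMMA 4. *If $\mathcal E(\Gamma)$ is tame for $\pi$, then $\Gamma$ has a Mal'tsev polymorphism.*

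*Proof.* Let $T$ be a concept whose coordinates are split into two groups, and put $T_x=\{y\mid(x,y)\in T\}$. Consider the concept

$$T(x,y)\wedge T(x',y)\wedge T(x,v),$$

and let $I$ consist of the coordinates of $x,x',v$. A triple with $v\in T_x$ has weight $\pi(T_x\cap T_{x'})$, and other triples have weight 0. The maximal weight is $\max_x\pi(T_x)$. Every heaviest triple therefore satisfies $T_x\subseteq T_{x'}$, and hence $T(x',v)$. By tameness, all triples of positive weight satisfy $T(x',v)$. Thus

$$(x,y),\ (x',y),\ (x,v)\in T\quad\Longrightarrow\quad(x',v)\in T. \tag{3}$$

Now let $T$ consist of the pairs of tables $\big(g(a,b,b)\big)_{a,b}$ and $\big(g(a,a,b)\big)_{a,b}$, where $g$ ranges over the ternary polymorphisms. This is a concept by (F1). Let $P$ and $Q$ be the tables of $(a,b)\mapsto a$ and $(a,b)\mapsto b$. The three projection operations give $(P,P),(Q,P),(Q,Q)\in T$. By (3), $(P,Q)\in T$, and the corresponding $g$ is Mal'tsev. ∎

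A pair $(a,b)$ is a **fork** of $c$ at position $i$ if there are $w,w'\in c$ that agree before position $i$ and satisfy $w_i=a$, $w'_i=b$. We allow $a=b$, and call $(w,w')$ a **witness**. The forks at $i$ form a concept $F_i(c)\in\mathcal E_2(\Gamma)$.

Two random examples will rarely share a long prefix. Nevertheless, the forks are generated by pairs of frequent letters between which the prefix does not help to choose.

LEMMA 5. *Let $\mathcal E(\Gamma)$ be tame for $\pi$. For every concept $c$ and position $i$, the concept $F_i(c)$ is generated by pairs $(a,b)$ satisfying*

$$\sum_{u\in A^{i-1}}\min\Big\{\Pr_c[x_{\le i}=ua],\ \Pr_c[x_{\le i}=ub]\Big\}\ \ge\ \alpha. \tag{4}$$

*Proof.* Let $N(u,a)$ be the weight of the prefix $ua$ in $c$. Define

$$M(a)=\sum_u\pi(u)N(u,a),\qquad K(a,b)=\sum_u\pi(u)N(u,a)N(u,b).$$

Then $F_i(c)=\{(a,b)\mid K(a,b)>0\}$. Let $L$ be the set of letters maximizing $M$.

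Take two copies of $c$ that share exactly their first $i-1$ coordinates, and call their $i$-th coordinates $y$ and $y'$. Attach $t$ further copies whose $i$-th coordinate is $y$, and $t$ copies whose $i$-th coordinate is $y'$. All other coordinates of these copies are new. In the resulting concept, the assignment $(y,y')=(a,b)$ has weight

$$K(a,b)\,M(a)^tM(b)^t.$$

The projection to $(y,y')$ is $F_i(c)$. By tameness, the heaviest pairs generate it.

We have $K(a,a)>0$ for $a\in L$. For sufficiently large $t$, the heaviest pairs are therefore exactly those maximizing $K$ on $L\times L$. Any such pair satisfies

$$\sum_u\pi(u)\big(N(u,a)-N(u,b)\big)^2=K(a,a)+K(b,b)-2K(a,b)\le0.$$

Consequently $N(u,a)=N(u,b)$ for every $u$. The left side of (4) then equals $\min\{\pi(a),\pi(b)\}\,M(a)/\pi(c)$. Finally, $\pi(c)$ is an average of the values of $M$, so it is at most $M(a)$. ∎

Fix a Mal'tsev polymorphism $m$. The following learner stores its first example $x^1$ and sets $F_1,\dots,F_n$ of forks, with a witness for each fork. Initially these sets are empty.

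***Algorithm $\mathcal S$:*** Process each further example $x$ as follows.

1. Set $y:=x^1$.
2. For $i=1,\dots,n$:
   - If $(y_i,x_i)\in F_i$, take its witness $(w,w')$ and set $y:=m(y,w,w')$.
   - Otherwise *reject* $x$ at position $i$ and go to Step 4.
3. *Accept* $x$ and continue with the next example.
4. Add $(y_i,x_i)$ to $F_i$ with witness $(y,x)$. Add $(x_i,x_i)$, if absent, with witness $(x,x)$. Close $F_i$ under the polymorphisms, applying the same operations to the witnesses.

Its hypothesis is the set of tuples that Steps 1 to 3 would accept.

THEOREM 3. *If $\mathcal E(\Gamma)$ is tame for $\pi$, then $\mathcal S$ and $\mathcal W$ learn every $c\in\mathcal E_n(\Gamma)$ with*

$$E[\mathrm{CONV}]\le1+n|A|^2/\alpha.$$

*The expected total learning time of $\mathcal S$ is $O(n^3)$, and its hypotheses can be evaluated in time $O(n^2)$.*

*Proof.* By the Mal'tsev identities, $y$ agrees with $x$ on the first $i$ positions after round $i$. All stored tuples and all values of $y$ lie in the concept generated by the examples read. Hence every accepted tuple lies in that concept, and Step 4 produces valid witnesses. If $F_i=F_i(c)$ for all $i$, then no member of $c$ is rejected. At that point both $\mathcal S$ and $\mathcal W$ have converged.

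*Claim. If $F_i\ne F_i(c)$ for some $i$, then the next example is rejected with probability at least $\alpha$.*

Take the least such $i$. Every $x\in c$ passes the first $i-1$ rounds. The value of $y_i$ afterwards depends only on the prefix $u=x_{<i}$. Call it $s(u)$.

The set $F_i$ is empty or closed under polymorphisms. By Lemma 5, some pair $(a,b)\notin F_i$ satisfies (4). Moreover, Step 4 preserves the property that $(d,e)\in F_i$ implies $(e,e)\in F_i$. If both $(s(u),a)$ and $(s(u),b)$ belonged to $F_i$, then so would

$$m\big((a,a),(s(u),a),(s(u),b)\big)=(a,b).$$

Thus, for each $u$, the examples beginning with $ua$ or those beginning with $ub$ are rejected. Inequality (4) proves the claim.

Each rejection adds a fork, so there are at most $n|A|^2$ rejections. This gives the bound on $E[\mathrm{CONV}]$.

Step 2 takes time $O(n^2)$. By (F1), Step 4 needs only polymorphisms of arity at most $|A|^2$. These form a finite table that depends on $\Gamma$ alone, even if $\Gamma$ is infinite. Hence Step 4 takes time $O(n)$. ∎

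We can now prove the main result.

THEOREM 4. *Let $A$ be a finite alphabet with at least two letters, let $\pi$ give every letter positive probability, and let $\Gamma$ be any language on $A$. Exactly one row of the following table applies to $\mathcal E(\Gamma)$.*

| Condition | Examples $S(n)$ | Errors $\mathrm{Err}(n)$ | Expected total learning time |
|---|---|---|---|
| tame, with a majority polymorphism | $\Theta(\log n)$ | $\Theta(\log n)$ | $O(n^2\log n)$ |
| tame, without a majority polymorphism | $\Theta(n)$ | $\Theta(n)$ | $O(n^3)$ |
| not tame | $2^{\Theta(n)}$ | $\Omega(n/\log n)$ | $2^{\Omega(n)}$ |

*In each row, the largest expected stage of convergence of $\mathcal W$ obeys the estimate given for $S(n)$. The two polynomial time bounds are achieved with hypotheses that can be evaluated in time $O(n^2)$.*

*Proof.* The third row follows from Theorem 1. In the second row, Theorem 3 gives the upper bounds, and Lemmas 2, 3 and 4 give the lower bounds.

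In the first row, the lower bounds follow from Lemmas 2 and 3. By (F1) and (F2), we can implement $\mathcal W$ by storing, for each $I$ of size one or two, the concept generated by the projections of the examples to $I$. An update takes time $O(n^2)$. By tameness, the learner has converged once every heaviest tuple on every such $I$ has appeared. There are $O(n^2)$ of these events, each of probability at least $\alpha^2$ by (1). Lemma 1 completes the proof. ∎

All three rows occur for uniform $\pi$. Examples are conjunctions of equalities, systems of linear equations over a finite field, and 2-CNF, respectively.

## 7. Stochastic Finite Learning

A stochastic finite learner must stop and return a hypothesis that equals the target with probability at least $1-\delta$. For a tame family, the only knowledge of $\pi$ required is a lower bound on $\alpha$. As with monomials, the confidence contributes additively to the sample size.

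COROLLARY 5. *Let $\mathcal D$ be a set of distributions for each of which $\mathcal C$ is tame and every letter has probability at least $\alpha_0>0$. Then $(\mathcal C_n,\mathcal D)$ is stochastically finitely learnable from text with $O(n+\log(1/\delta))$ examples. If $\mathcal C=\mathcal K(\Gamma)$, or if $\Gamma$ has a majority polymorphism, then $O(\log n+\log(1/\delta))$ examples suffice. The constants depend only on $A$, $\Gamma$ and $\alpha_0$.*

*Proof.* In the logarithmic cases, use the tail bound of Lemma 1. Otherwise, run $\mathcal S$ on $1+\lceil(2n|A|^2+8\ln(1/\delta))/\alpha_0\rceil$ examples. Until all forks are found, each example after the first is rejected with conditional probability at least $\alpha_0$. By Chernoff's bound, the process is unfinished with probability at most $\delta$. ∎

Conversely, suppose that the family is not tame for some member of $\mathcal D$. Then Theorem 1 forces an exponential sample size already for $\delta=1/3$.

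## 8. Classes Containing the Monomials

Over a general alphabet, a monomial is a conjunction of **unary** constraints $x_i\in X$. We determine exactly which constraints can be added while keeping logarithmic convergence. Call $X\subseteq A$ **level** if $\pi$ is constant on it.

- A **link** requires $x\in X$ and $y=\sigma(x)$, where $\sigma$ is a bijection between level sets $X$ and $Y$.
- A **parity constraint** confines each of $x_1,\dots,x_r$ to a two-element level set $\{a_j,b_j\}$ and prescribes the parity of $|\{j\mid x_j=b_j\}|$.

THEOREM 6. *Let $\Gamma$ be finite and contain all nonempty unary relations. Then $\mathcal K(\Gamma)$ is tame for $\pi$ iff every relation of $\Gamma$ is a conjunction of unary constraints, links and parity constraints.*

*Proof.* The *support* of a coordinate is the set of its values in a concept. To *pin* a coordinate is to restrict it to one of these values.

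Suppose that the relations have the stated form, and consider any concept. Coordinates occurring in links or parity constraints are confined to level sets. So their joint distribution is uniform on the permitted assignments. Use the links to express them through one representative per connected component. A representative involved in a parity constraint has at most two permitted values, and these representatives satisfy a linear system over $GF(2)$. The other representatives are independent.

Thus each such coordinate is uniform on its support. Every remaining coordinate has distribution $\pi$ conditioned on its support. In both cases each possible letter has probability at least $\alpha$. By successive pinning, every possible tuple on $I$ has probability at least $\alpha^{|I|}$. This excludes (2) for large $t$, so the family is tame.

Conversely, assume tameness. Every nonempty set of letters is a concept, so all possible values of a single coordinate are heaviest. We obtain the following property.

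(U) In every concept, every coordinate has distribution $\pi$ conditioned on its support.

Call two nonconstant coordinates *tied* if their joint support is the graph of a bijection.

*Claim 1. Any two coordinates $x,y$ are independent or tied.*

Let $X_b$ be the support of $x$ given $y=b$. Given $y\in\{b,b'\}$, the density of $x$ with respect to $\pi$ is a positive combination of the indicators of $X_b$ and $X_{b'}$. By (U), this density is constant on their union. Hence the two sets are equal or disjoint.

If all $X_b$ are equal, then $x$ and $y$ are independent. Otherwise, suppose that $X_b=X_{b'}$ with $b\ne b'$, and choose $b''$ with $X_{b''}\ne X_b$. The conditions $y\in\{b,b''\}$ and $y\in\{b,b',b''\}$ give $x$ the same support but different distributions, contrary to (U). So $x$ determines $y$. By symmetry, $y$ determines $x$.

*Claim 2. If $x$ has at least three values and is not tied to $y$, then pinning a third coordinate $z$ cannot tie them.*

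Suppose that they are tied given $z=d$. Then neither was tied to $z$. By Claim 1, they keep their supports $X,Y$ and their marginal distributions for every value of $z$. Here $|X|=|Y|\ge3$.

Since $x$ and $y$ were independent, some value $d'$ makes them independent or ties them by a different bijection. Restrict $z$ to $\{d,d'\}$. In the first case, $x$ and $y$ have joint support $X\times Y$ but are not independent. In the second, their joint support has more than $|X|$ and at most $2|X|<|X|^2$ elements. Both cases contradict Claim 1.

It follows that a coordinate with at least three values, together with the coordinates tied to it, forms a direct factor of the concept. Indeed, pinning all other coordinates one at a time never changes its support. Remove these factors and the constant coordinates. What remains can be regarded as a Boolean relation $R$. By Claim 1, no pinning of $R$ has a binary projection of size three.

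*Claim 3. A Boolean relation with this property is affine.*

We use induction on the arity, the unary case being clear. Let $R'$ be the projection omitting the last coordinate. Let $R_0,R_1\subseteq R'$ be the sets compatible with its two values. These three sets are affine or empty, and $R'=R_0\cup R_1$.

If both parts are proper, they are complementary halves of $R'$, and $R$ is affine. Otherwise assume $R_0=R'$. If $R_1$ is empty or equals $R'$, we are again done. In the remaining case, choose coordinates on which $R'$ projects bijectively onto a full cube. Some edge of this cube has exactly one endpoint in $R_1$. Pin the other cube coordinates accordingly. The direction of the edge and the last coordinate now have a projection of size three, a contradiction.

*Claim 4. If a coordinate $x$ is not a direct factor on its own, then its support $X$ is level.*

Some sequence of pinnings of other coordinates shrinks $X$. Stop just before this first happens. Then $x$ is tied to another coordinate. Continue by pinning nonconstant coordinates not tied to $x$, as long as there are any.

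We are left with $d\ge2$ mutually tied coordinates, taking values $\sigma_1(a),\dots,\sigma_d(a)$ for $a\in X$. The probability $w(a)$ of this point is proportional to $\prod_j\pi(\sigma_j(a))$. By (U), it is also proportional to each factor. Thus $w$ is proportional to $w^d$ and must be constant. By (U) again, $X$ is level.

Apply these claims to a relation of $\Gamma$. They express it by unary constraints, links and parity constraints. ∎

COROLLARY 7. *Let $\Gamma$ be a finite Boolean language containing both literals, and let the text be binomially distributed with parameter $p\in(0,1)$. Then $O(\log n)$ examples suffice for $\mathcal K_n(\Gamma)$ if all relations are monomials, or if $p=1/2$ and all relations are affine over $GF(2)$. In every other case $S(n)=2^{\Theta(n)}$.*

In particular, the logarithmic bound for exact learning from text does not extend to $k$-CNF for any $k\ge2$ and any $p$.

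## 9. Undecidability of the General Criterion

The dichotomy for counting solutions of constraint formulas has a decidable criterion [8]. We show that tameness has none. The proof evaluates polynomials by homomorphism counts, as in [13], and uses the idea of simulating matrix products by positive matrices from [18].

THEOREM 8. *Let $\pi$ be uniform. Given a finite alphabet and a finite language $\Gamma$ of arity at most three, it is undecidable whether $\mathcal E(\Gamma)$ is tame. The same holds for $\mathcal K(\Gamma)$. Hence it is undecidable, for either family, whether $S(n)$ is polynomially bounded.*

*Proof.* It is undecidable whether an integer polynomial $P(Y_1,\dots,Y_r)$ has an integer zero [15]. By replacing each variable with a difference of two variables, we may assume that $P$ has an integer zero iff it has a zero in $\mathbb N^r$.

*Step 1: Evaluating $P$ on graphs.* We use finite directed multigraphs, possibly with loops, whose edges have colors $1,\dots,r$, *start* and *end*. A *template* $H$ consists of a finite nonempty vertex set and, for each color $\gamma$, a matrix $W_\gamma$ of positive integers indexed by these vertices. Define

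$$Z_H(G)=\sum_{\varphi:V(G)\to V(H)}\ \prod_{(u,v,\gamma)\in E(G)}W_\gamma(\varphi(u),\varphi(v)).$$

Tensor products of templates multiply these functions. The one-vertex template with all entries 1 gives the constant function 1.

For each $j$, we construct templates $H_j,H_j'$ on four vertices. For $1\le\gamma\le r$, both have

$$W_\gamma=\begin{pmatrix}M_\gamma+J&J\\J&M_\gamma+J\end{pmatrix}.$$

Here $J$ is the $2\times2$ all-ones matrix, $M_j=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and every other $M_\gamma$ is the identity. Their common end matrix has row sums $(4,5,4,4)$. Their start matrices have column sums $(5,4,4,4)$ and $(4,4,5,4)$, respectively.

The function $X_j=Z_{H_j}-Z_{H_j'}$ takes integer values on all graphs. Consider a directed path consisting of a start edge, then $n_\gamma$ edges of each color $\gamma\le r$, and an end edge. For row vectors $v$ we have $(v,-v)W_\gamma=(vM_\gamma,-vM_\gamma)$. On this path, therefore,

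$$X_j=(1,n_j,-1,-n_j)\cdot(4,5,4,4)=n_j.$$

Expand $2P(X_1,\dots,X_r)^2-1$ as $Z^+-Z^-$, where $Z^+$ and $Z^-$ are sums of functions $Z_H$ over two nonempty lists of templates. Tensor every template with the two-vertex template having all entries 2, and list every template twice. This multiplies $Z^+(G)$ and $Z^-(G)$ by the same positive factor. Hence:

- If $P$ has no integer zero, then $Z^+(G)>Z^-(G)$ for every graph $G$.
- Otherwise $Z^+(G)<Z^-(G)$ for some path $G$.

*Step 2: The language.* Form two *positive sectors*, each a copy of the list for $Z^+$, and two *negative sectors*, each a copy of the list for $Z^-$. Call each occurrence of a template a *block*. The alphabet contains the vertices of all blocks. For vertices $v,v'$ of a block, it also contains $W_\gamma(v,v')$ distinct edge letters with color $\gamma$, tail $v$ and head $v'$. The language has the following relations.

- $E_\gamma(v,v',e)$ says that $e$ is an edge letter of color $\gamma$ from $v$ to $v'$.
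- $v\sim v'$ says that $v,v'$ are vertex letters in the same sector.
- $U(v)$ says that $v$ is a vertex letter in a negative sector.

*Step 3: $P$ has a zero.* Take a path $G$ with $Z^+(G)<Z^-(G)$. Describe $t$ disjoint copies of it by $E_\gamma$-atoms, and join their first vertices by $\sim$-atoms. This formula has $O(t)$ variables and $2Z^+(G)^t+2Z^-(G)^t$ solutions. Adding a $U$-atom on one vertex removes a positive but exponentially small fraction of them. As in Theorem 1, $S(n)$ is exponential for both families. By Theorems 2 and 4, neither is tame.

*Step 4: $P$ has no zero.* We show that $S(n)=O(\log n)$ for $\mathcal E(\Gamma)$, and hence for its subfamily $\mathcal K(\Gamma)$. Both are then tame by Theorem 1.

A *place* is one of the expressions $x_i$, $\mathrm{tail}(x_i)$, $\mathrm{head}(x_i)$. Call the following $O(n^2)$ conditions *elementary*:

- $x_i$ is a vertex letter, or $x_i$ is an edge letter of a specified color;
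- $x_i=x_j$;
- two places denote vertices that are equal, or in the same block, or in the same sector;
- a place denotes a vertex in $U$.

Each alternative in this list counts as a separate condition.

Take a satisfiable formula with hidden variables. Merge variables joined by equalities. Then merge the tails, and likewise the heads, of $E_\gamma$-atoms sharing an edge variable. Every variable is now unused, a vertex variable, or an edge variable with a unique color, tail and head. A merged variable is *visible* if it contains one of the $x_i$.

Let $G$ consist of the visible edge variables, their endpoints, and the visible vertex variables. Two vertices of $G$ lie in the same *cluster* if they are connected by $E_\gamma$-atoms of the full formula. They lie in the same *group* if they are connected by $E_\gamma$-atoms and $\sim$-atoms. Mark a group if its component contains a $U$-atom.

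All matrix entries are positive. An assignment to $G$ that respects colors and endpoints therefore extends to a solution iff each cluster lies in one block, each group lies in one sector, and each marked group lies in a negative sector. So the concept is an intersection of elementary conditions. Its points correspond bijectively to these assignments, together with arbitrary values for the unused visible variables.

In a uniform point of the concept, the groups are independent. A group with clusters $G_1,\dots,G_l$ chooses a permitted sector with probability proportional to $\prod_iZ^+(G_i)$ or $\prod_iZ^-(G_i)$, according to its sign. Given the sectors, the clusters are independent.

Now consider an elementary condition not implied by the concept. If it involves an unused variable or requires a wrong type of letter, it fails with probability at least $1/|A|$. In each remaining case it fails with probability at least $1/2$:

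- *Equality of two distinct vertices.* Their components in the two-vertex tensor factor are independent and uniform.
- *Equality of two distinct edges.* Given the vertices, each edge is chosen independently and uniformly from at least two letters.
- *A common block for two distinct clusters.* Every template occurs twice in its sector.
- *A common sector for two distinct groups.* There are two identical sectors of each sign.
- *Membership in $U$ for an unmarked group.* We have $Z^+(G_i)>Z^-(G_i)$ for every cluster.

By Lemma 1, deleting the elementary conditions violated by the examples identifies the concept after an expected $O(\log n)$ examples. ∎

## 10. Conclusions

We have determined how far the average-case analysis of monomials extends among constraint formulas learned exactly from product-distributed text. With hidden variables and equality, the sample size is logarithmic, linear or exponential. Without hidden variables, and over a finite language, it is at most logarithmic or exponential. In both settings, the Wholist algorithm is slow only when every learner is slow, and a subexponential sample size implies polynomial expected total learning time.

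Two questions remain open. For families that are not tame, we have proved only the lower bound $\Omega(n/\log n)$ for prediction errors and for approximation with relative error, and have not determined the exact growth rates. It would also be useful to know whether tameness is decidable for languages that contain all singleton relations but not necessarily all unary ones.
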